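# NONPARAMETRIC ESTIMATION OF CURVES FROM BINNED DATA: HOW WIDE THE BINS MAY BE

Claude

*Autonomous unpublished manuscript*

A sample with $q$ covariates is reduced to counts and response sums on a grid of mesh $\beta$, using B-spline weights of order $m$. From these data we construct estimators of the density, the regression and their derivatives, and prove joint asymptotic normality about the true curves. For Hölder classes, interior points and bandwidths of at most the optimal order, we find conditions on $\beta$ under which the binned data reproduce the local polynomial estimator of the full sample. These conditions are necessary, whatever estimator is used, for simple binning in every dimension, and for $m\ge2$ when $q\le 2m+\alpha$, where $\alpha$ is the smoothness of the design density. In the same cases we obtain the minimax rate as a function of $n$ and $\beta$.

Schlee (1979) estimates a density $f$, a regression $g$ and the derivatives of $f$ and $\gamma=gf$ by smoothing cell counts and cell sums with a bandwidth $h$. His Theorem 7 gives joint asymptotic normality at finitely many points, and his Theorem 8 transfers it to the regression. Centring at the true curves requires a negligible bias. His bias formulas for the derivative of order $r$ contain a term $\beta h^{-1-|r|}$, so they permit this centring when $nh^{q-2}\beta^2\to0$.

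The error of binned density estimators was later studied by Scott and Sheather (1985), Hall and Wand (1996), Pawlak and Stadtmüller (1999) and Holmström (2000). Minnotte (1998) obtained higher order rates from counts, and our density estimator is close in spirit to his work. Binned regression estimators are treated by Fan and Marron (1994), Jones (1997) and Hall, Park and Turlach (1998). Discretization bias in causal functionals is the subject of recent papers by Liu (2026) and Ou and Nabi (2026). We know of no earlier determination of the bin width beyond which every regression estimator loses accuracy.

That is the main concern of this paper. For the full sample, the accuracy of local polynomial regression does not depend on the smoothness of the design density; see Stone (1980) and Fan (1992). After binning it does. Let $f\in C^\alpha$ be bounded away from zero, let $g\in C^s$, and let $nh^q\to\infty$ and $nh^{q+2s}=O(1)$. The conditions are
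$$\text{(I)}\quad \beta/h\to0,\qquad\qquad \text{(II)}\quad nh^{q+2-2m}\beta^{2m+2\alpha}\to0 .$$
Under them our estimator is asymptotically equivalent to the unbinned one. Conversely, if $m=1$, or $q\le2m+\alpha$, or $n\beta^{q+\alpha}\to\infty$, no statistic of the binned data has this property uniformly over the class unless both conditions hold (Theorem 3). The law of the errors is treated as unknown. The converse covers Schlee's data in all dimensions and linear binning for $q\le4$. For $m\ge2$ some restriction is unavoidable (Section 6).

**1. The data and the estimators.** Let $(X_l,Y_l)$, $l\le n$, be independent copies of $(X,Y)\in\mathbb R^q\times\mathbb R^{\bar q}$. Put $U=(0,1)^q$ and fix $x\in U$. The norm in $C^\sigma(U)$ is the largest of the suprema of the derivatives of order less than $\sigma$ and the Hölder constants of the highest of them. These constants refer to the exponent $\sigma+1-\lceil\sigma\rceil$ and the maximum distance.

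Fix $\alpha,s>0$ and $L\ge3$. The class $\mathcal P$ consists of the laws for which the density $f$ of $X$ and the regression $g(u)=E(Y\mid X=u)$ satisfy, on $U$,
$$f\ge1/L,\quad \|f\|_{C^\alpha}\le L,\quad \|g\|_{C^s}\le L,\quad E(|Y|^2\mid X=u)\le L. \tag{1.1}$$

Let $B$ be the $m$-fold convolution of $1_{(0,1]}$, and put $\phi_i(u)=\prod_{j=1}^qB(u_j/\beta-i_j)$ for $i\in\mathbb Z^q$. The *binned data* $\mathcal D_n$ are
$$F_i=\sum_l\phi_i(X_l),\qquad S_i=\sum_lY_l\,\phi_i(X_l),\qquad i\in\mathbb Z^q. \tag{1.2}$$
The case $m=1$ is simple binning and gives Schlee's data. The case $m=2$ is linear binning.

Let $V$ be the space of all sums $\sum v_i\phi_i$. The *cells* are the cubes $I_j=\beta(j+(0,1]^q)$. We use three standard facts about B-splines. First, $\sum\phi_i=1$. Second, $V$ contains the polynomials of degree less than $m$ in each variable. Third, on each cell the $m^q$ functions $\phi_i$ that do not vanish there form a basis of these polynomials.

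Write $P_n$ for the sample mean. For $v\in V$, both $P_nv(X)$ and $P_n[Yv(X)]$ are linear functions of $\mathcal D_n$. Fix an integer $J\ge\alpha$. Lemma 1 provides a projection onto $V$ of the form
$$Qv=\sum_i\phi_i\,\beta^{-q}\int v(u)\prod_j\tilde B(u_j/\beta-i_j)\,du . \tag{1.3}$$

For a function $\Psi$ on $\mathbb R^q$ put $\Psi_x(u)=h^{-q}\Psi((u-x)/h)$. Let $r$ be a multi-index, let $|r|<\sigma\le J$, and let $\Psi$ be continuously differentiable with compact support and
$$\int t^\nu\Psi(t)\,dt=r!\,\delta_{\nu r}\qquad(|\nu|<\sigma). \tag{1.4}$$
The estimators of $f^{(r)}$ and $\gamma^{(r)}$ are
$$\hat f^{(r)}(x)=h^{-|r|}P_n[Q\Psi_x],\qquad \hat\gamma^{(r)}(x)=h^{-|r|}P_n[Y\,Q\Psi_x]. \tag{1.5}$$
Schlee's symmetric product kernels correspond to $\Psi(t)=\prod k^{(r_j)}(-t_j)$ and $\sigma=|r|+2$.

For the regression we assume only $|r|<s$. Let $K\ge0$ be $m$ times continuously differentiable, with compact support and integral one. Fix a degree $\ell\ge\max(1,\lceil s\rceil-1)$ and put
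$$\pi(t)=(t^\nu)_{|\nu|\le\ell},\qquad \Gamma=\int K\pi\pi^T,\qquad K_r=r!\,(\Gamma^{-1}\pi)_r\,K,$$
$$W=(K\pi)_x,\qquad w=QW .$$
Define polynomials $\tilde p$ and $\hat p$ of degree at most $\ell$, separately for each component of $Y$, by the linear systems
$$P_n[W\tilde p]=P_n[WY],\qquad P_n[Q(w\hat p)]=P_n[wY]. \tag{1.6}$$
If a system is singular, take the zero polynomial. Then $\tilde g^{(r)}(x)=\partial^r\tilde p(x)$ is the ordinary local polynomial estimator, and our estimator is $\hat g^{(r)}(x)=\partial^r\hat p(x)$. It depends only on $\mathcal D_n$, which can be accumulated on-line, and it needs only the upper bound $J$ for $\alpha$.

Throughout, $\beta\to0$, $h\to0$ and $nh^q\to\infty$. We abbreviate
$$\rho=\beta/h,\qquad \varepsilon_n=(nh^q)^{-1/2}.$$
The positive constants $c,C$ do not depend on $n,h,\beta$ or on the law in $\mathcal P$. Total variation distance is denoted by $d_{TV}$.

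**2. Auxiliary lemmas.** Lemmas 1 and 2 control the estimators. Lemmas 3 and 4 produce laws that the binned data cannot distinguish.

Dual functions like the one in Lemma 1 are known from Cohen, Daubechies and Feauveau (1992). For $m=1$ the idea goes back to the histosplines of Boneva, Kendall and Stefanov (1971). We include a short construction.

**Lemma 1.** *There is a bounded $\tilde B$ with compact support, depending only on $m$ and $J$, such that $Qv=v$ on $V$ and*
$$|Qv(u)|\le C\sup_{|u'-u|\le C\beta}|v(u')|. \tag{2.1}$$
*Moreover, if $0<\sigma\le J$ and $v$ is bounded and supported in a fixed compact subset of $U$, then for small $\beta$*
$$\Big|\int(v-Qv)\varphi\Big|\le C\beta^\sigma\|\varphi\|_{C^\sigma}\int|v-Qv|. \tag{2.2}$$

*Proof.* First let $q=1$ and $\beta=1$. By linear independence there is a polynomial $B_0$ on $(0,1]$, extended by zero, with $\int B_0(t)B(t-i)\,dt=\delta_{i0}$. The operator $Q_0$ defined by (1.3) with $B_0$ fixes $V$.

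The map $p\mapsto\bar p$, where $\bar p(y)=\int p(t)B(t-y)\,dt$, is a bijection of the polynomials of degree less than $J$. By interpolation there are polynomials $e_i$ with $p(t)=\sum_{i=0}^{J-1}\bar p(i)e_i(t)$ for all such $p$. Put $B_1(t-i)=e_i(t)$ for $t\in(0,1]$ and $0\le i<J$, and $B_1=0$ elsewhere. Let $Q_1$ be the corresponding operator. Its adjoint reproduces these polynomials on $(0,1]$, and hence everywhere by shift invariance.

Define $Q$ by $I-Q=(I-Q_1)(I-Q_0)$. It has the form (1.3) with $\tilde B=B_0+B_1-Q_0^*B_1$. It fixes $V$, and $Q^*$ fixes the polynomials of degree less than $J$. Both properties pass to tensor products and to general $\beta$.

Compact support gives (2.1) for $Q$ and for $Q^*$. Taylor's formula therefore yields $|\varphi-Q^*\varphi|\le C\beta^\sigma\|\varphi\|_{C^\sigma}$ on the support of $v-Qv$. Since $Q(v-Qv)=0$, we may replace $\varphi$ by $\varphi-Q^*\varphi$ on the left of (2.2). ∎

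**Lemma 2.** *Let $\rho\le1$, and let $p$ be a polynomial of degree at most $\ell$ with coefficients bounded by a constant. Put $t=(u-x)/h$. Then, for $|\nu|\le\ell$,*
$$|Q\Psi_x-\Psi_x|+|w-W|+|Q(wt^\nu)-Wt^\nu|\le C\rho h^{-q}, \tag{2.3}$$
$$|wp-Q(wp)|\le C\beta\rho^{m-1}h^{-q}. \tag{2.4}$$
*All these functions vanish for $|u-x|>Ch$.*

*Proof.* The assertion on supports follows from (2.1). The functions $\Psi_x$ and $Wt^\nu$ have Lipschitz constant $Ch^{-q-1}$, and $Q$ fixes constants. Together with the identity
$$Q(wt^\nu)-Wt^\nu=Q((w-W)t^\nu)+(Q-I)(Wt^\nu),$$
this gives (2.3).

Fix $u_0$ within $Ch$ of $x$. Let $\tau$ be the Taylor polynomial of $W$ at $u_0$ of degree $m-2$, with $\tau=0$ if $m=1$. Then $e=w-\tau=Q(W-\tau)$ lies in $V$, and $|e|\le C\rho^{m-1}h^{-q}$ within $C\beta$ of $u_0$.

Let $\tau_1$ be the Taylor polynomial of $\tau p$ at $u_0$ of degree $m-1$. On the same neighbourhood $|\tau p-\tau_1|\le C\beta^mh^{2-m-q}$. Hence
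$$wp-[p(u_0)e+\tau_1]=e\,(p-p(u_0))+(\tau p-\tau_1)=O(\beta\rho^{m-1}h^{-q})$$
there. The bracket belongs to $V$. Applying $I-Q$ at $u_0$ and using (2.1) proves (2.4). ∎

For $m\ge2$, equal expectations of the binned data do not imply that their laws are close, because the covariances and higher cumulants also carry information. We shall conceal this information by a small random perturbation of the design. Priors with matching moments are used by Lepski, Nemirovski and Spokoiny (1999), and Wang, Brown, Cai and Levine (2008) use a rough mean to conceal a variance. The next lemma adapts these ideas to Poisson sums.

Let $d=(m+1)^q$ and $\Phi(t)=(t^\nu)_{\nu\in\{0,\dots,m\}^q}$. Fix smooth functions $\psi=(\psi_\nu)$ with compact support in $(0,1)^q$ and $\int\psi_\nu t^\mu dt=\delta_{\nu\mu}$. For small $y\in\mathbb R^d$, let $T(y)$ be the sum of $\Phi$ over a Poisson process on the unit cube with intensity $N(1+y\cdot\psi)$. Thus $ET(y)=N\int\Phi+Ny$. For random $y$, the law of $T(y)$ is the corresponding mixture.

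**Lemma 3.** *For every $D>0$ there are $a_0,c_0,C>0$ with the following property. Let $0<a\le a_0$, $Na\ge1$ and $b=(a/N)^{1/2}$. Let $z\in\mathbb R^d$ satisfy $z_0=0$ and $|z|\le c_0a$. Then there are centred random vectors $\xi,\xi'$ in $[-1,1]^d$ such that*
$$d_{TV}\big(T(z+b\xi),\;T(b\xi')+Nz\big)\le Ca^D. \tag{2.5}$$

*Proof.* Put $\lambda=Nb=(Na)^{1/2}\ge1$ and take an integer $D'\ge D(d+2)$. Since $b\le a$, all intensities lie between $N/2$ and $2N$ when $a_0$ is small.

*Choice of the vectors.* For $\zeta\in\mathbb C^d$ put
$$\omega(\zeta)=\int(e^{\zeta\cdot\Phi}-1),\qquad \chi(\zeta)=\int(e^{\zeta\cdot\Phi}-1)\psi,$$
with integrals over the unit cube. Then $Ee^{\zeta\cdot T(y)}=\exp(N\omega+Ny\cdot\chi)$ and $\chi(\zeta)=\zeta+O(|\zeta|^2)$. By the inverse function theorem,
$$\chi(\zeta)-\zeta=G(\chi(\zeta))$$
near zero, where $G$ is holomorphic, has real Taylor coefficients, and satisfies $G(v)=O(|v|^2)$.

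Let $\xi$ be uniform on $[-1,1]^d$, and put
$$\Xi(v)=\exp\{Nz\cdot G(v/\lambda)\}\,Ee^{\xi\cdot v}.$$
On a fixed polydisc the exponent in braces is at most $CN|z|/\lambda^2\le Cc_0$ in modulus. By Cauchy's estimates, the real numbers $\partial^\mu\Xi(0)-E\xi^\mu$, $|\mu|\le D'$, are $O(c_0)$. They vanish for $|\mu|\le1$.

Let $e$ be the polynomial of degree at most $D'$ for which the moments $E[e(\xi)\xi^\mu]$ equal these numbers. For small $c_0$ we have $|e|\le1$ on $[-1,1]^d$. Let $\xi'$ have density $1+e$ with respect to the law of $\xi$. Then $\xi'$ is centred, and on a smaller fixed polydisc
$$|\Xi(v)-Ee^{\xi'\cdot v}|\le C|v|^{D'}. \tag{2.6}$$

The vectors $T(z+b\xi)-Nz$ and $T(b\xi')$ take values in $\mathbb Z\times\mathbb R^{d-1}$. We compare their characteristic functions $\varphi_1(\theta)$ and $\varphi_0(\theta)$ for $\theta\in[-\pi,\pi]\times\mathbb R^{d-1}$.

*Large frequencies.* We use van der Corput's estimate in the form of [18, Proposition 2.1]. For a real polynomial $p$ of degree at most $k$ and a smooth $\varphi$,
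$$\Big|\int_{[0,1]^q}e^{ip}\varphi\Big|\le C\|p\|^{-1/k}\sup(|\varphi|+|\nabla\varphi|),$$
where $\|p\|$ is the sum of the moduli of the nonconstant coefficients. Hence there is a constant $R_0$ such that, for $|\theta|>R_0$ and all $y$ in question,
$$\tau:=\Big|\int e^{i\theta\cdot\Phi}(1+y\cdot\psi)\Big|\le C|\theta|^{-1/(mq)}\le\tfrac14 .$$
Remove from both laws the part with fewer than $k_0=mq(d+1)$ Poisson points. Its mass is at most $Ce^{-cN}$. For $|\theta|>R_0$ and given $y$, the Fourier transform of the remaining part is bounded by
$$e^{-N/2}\sum_{k\ge k_0}\frac{(N\tau)^k}{k!}\le e^{-N/4}(N\tau)^{k_0}\le Ce^{-cN}|\theta|^{-d-1}. \tag{2.7}$$
The last bound persists after averaging over $y$.

*Bounded frequencies.* For $|\theta|\le R_0$,
$$-\operatorname{Re}\omega(i\theta)=\int(1-\cos\theta\cdot\Phi)\ge c|\theta|^2.$$
Near zero this follows from the linear independence of the monomials. Elsewhere it follows from compactness, since the integral vanishes only at $\theta=0$.

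For $|\theta|\le c/\lambda$ we have $\varphi_1=e^{N\omega}\Xi(\lambda\chi)$ and $\varphi_0=e^{N\omega}Ee^{\lambda\xi'\cdot\chi}$, evaluated at $\zeta=i\theta$. So (2.6) gives
$$|\varphi_1-\varphi_0|\le C(\lambda|\theta|)^{D'}e^{-cN|\theta|^2}. \tag{2.8}$$
This remains true for $c/\lambda\le|\theta|\le R_0$, because each characteristic function is at most $\exp(N\operatorname{Re}\omega/2)$ in modulus.

*Inversion.* By (2.7) and (2.8), the remaining parts have densities, with respect to counting measure times Lebesgue measure, that differ by at most
$$CN^{-d/2}a^{D'/2}+Ce^{-cN}\le CN^{-d/2}a^{D'/2}.$$
Here we used $\lambda^2/N=a\ge1/N$. Both vectors have mean $N\int\Phi$ and total variance at most $C(N+\lambda^2)\le CN$. Integrate the difference of the densities over the ball of radius $R\sqrt N$ about the mean, where $R\ge1$, and use Chebyshev's inequality outside it. The distance in (2.5) is then at most $C(R^da^{D'/2}+R^{-2})$. Take $R=a^{-D/2}$. ∎

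In the next lemma $Y$ is real and $g_*(u)=u_1$. Sampling from a *random law* means that the law is drawn once and the $n$ observations are then drawn from it.

**Lemma 4.** *There is $c_1>0$ with the following property. Let $\Omega=\Omega_n$ be a union of $M$ cells that shrinks to $x$. Let $\eta=\eta_n$ be smooth and supported in $\Omega$, with $\|\eta\|_\infty\to0$. Assume one of the following.*

(a) *$\int v\eta=0$ for all $v\in V$, $M=O(1)$ and $n\beta^q\to\infty$.*

(b) *$\eta=\partial_1^{m-1}A$, where $A$ is smooth, supported in $\Omega$, and $\|A\|_\infty\le c_1\beta^{m+\alpha}$. If $m\ge2$, also $n\beta^{q+\alpha}\to\infty$ and $M\|\eta\|_\infty^2\to0$.*

*Then for large $n$ there are random laws $P^1,P^0,\bar P^0$ with regressions $g_*$, $g_*+\eta$, $g_*$ respectively, such that:*

(i) *every realization satisfies (1.1), except possibly for the bound on $\|g_*+\eta\|_{C^s}$, and $f\to1$ on $U$ uniformly, also over the realizations;*

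(ii) *$\chi^2(P^0,\bar P^0)\le C\int\eta^2$ for every realization;*

(iii) *the total variation distance between the laws of $\mathcal D_n$ under $P^0$ and $P^1$ tends to zero.*

*Proof.* For vectors $y_j\in\mathbb R^d$ attached to the cells of $\Omega$, write
$$[y](u)=\sum_jy_j\cdot\psi(u/\beta-j).$$
The summands have disjoint supports, so $\|[y]\|_{C^\alpha}\le C\beta^{-\alpha}\max|y_j|$.

In case (a) put $z_j=0$. In case (b) put $z_{j\nu}=0$ if $\nu_1<m$, and
$$z_{j\nu}=2(-1)^{m-1}(m-1)!\,\beta^{-m}\int_{[0,1]^q}t_2^{\nu_2}\cdots t_q^{\nu_q}A(\beta(j+t))\,dt\qquad\text{if }\nu_1=m.$$
Then $|z_j|\le Cc_1\beta^\alpha$. We claim that
$$\int v\,[z]=0,\qquad \int g_*v\,[z]=2\int v\eta\qquad(v\in V). \tag{2.9}$$
In case (a) this is clear. In case (b) expand $v$ on $I_j$ in powers of $t=u/\beta-j$. No term contains $t_1^m$, which gives the first identity. The terms of $g_*v$ that contain $t_1^m$ give
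$$\int_{I_j}g_*v\,[z]=2(-1)^{m-1}\int_{I_j}A\,\partial_1^{m-1}v.$$
Sum over $j$ and integrate by parts $m-1$ times. There are no boundary terms, since for $m\ge2$ the spline $v$ has $m-2$ continuous derivatives in $u_1$. This proves (2.9).

*The case $m=1$.* Let $Y\in\{0,1\}$ have the prescribed regressions. Give $X$ the density $1+[z]/2$ on $U$ under $P^1$, and the density $1$ under $P^0$ and $\bar P^0$. For small $c_1$, (i) holds. Assertion (ii) holds because $0<x_1<1$. By (2.9), the pair formed by $Y$ and the cell of $X$ has the same law under $P^0$ and $P^1$. This proves (iii).

*The case $m\ge2$.* Put $N=n\beta^q/2$ and $a=\beta^\alpha$. In case (b), apply Lemma 3 with $D>q/\alpha$ to each $z_j$, independently over the cells. This is possible for small $c_1$. Put
$$e_1=[z+b\xi],\qquad e_0=[b\xi'],$$
and note that $b=o(a)$. In case (a) put $e_1=e_0=0$ and $b=0$.

For functions $e,\vartheta$ supported in $\Omega$, define a measure on $U\times\mathbb R$ by
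$$\Lambda(e,\vartheta)=\tfrac12\,du\;\mathcal N\big(u_1+(2+e(u))\vartheta(u),\,1\big)(dy)+\tfrac12(1+e(u))\,du\;\delta_{u_1}(dy).$$
We call its two terms the noisy and the noiseless part. Its first marginal has density $1+e/2$, and its regression is $g_*+\vartheta$. Let $P^1,P^0,\bar P^0$ be the normalizations of $\Lambda(e_1,0)$, $\Lambda(e_0,\eta)$, $\Lambda(e_0,0)$. Then (i) holds for small $c_1$, and (ii) follows from $\chi^2(\mathcal N(t,1),\mathcal N(0,1))=e^{t^2}-1$. We prove (iii) in three steps.

*Step 1: passage to Poisson processes.* Let $\Lambda$ be either of the first two measures, $|\Lambda|$ its mass and $P=\Lambda/|\Lambda|$. The binomial law with parameters $n,p$ is within $p$ of the Poisson law of mean $np$ in total variation [1]. Poisson laws with means $\mu,\mu'$ are within $|\sqrt\mu-\sqrt{\mu'}|$ of each other. So the observations with $X\in\Omega$ may be replaced by a Poisson process with intensity $n\Lambda$ on $\Omega\times\mathbb R$, at a cost of at most
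$$P(X\in\Omega)+C\sqrt n\,\big||\Lambda|-1\big|.$$
The first term tends to zero. Since $\int[z]=0$ and the priors are centred and independent over the cells,
$$nE(|\Lambda|-1)^2\le nb^2\beta^{2q}M\le2a\to0.$$

The conditional law of an observation outside $\Omega$ is the same for all our measures. The number of observations inside $\Omega$ is determined by their binned data, since $\sum\phi_i=1$. Thus $\mathcal D_n$ arises from the binned data of the observations in $\Omega$ through one fixed Markov kernel. It suffices to compare the binned data of the two Poisson models.

*Step 2: the noiseless part.* On each cell, $\phi_i$ and $g_*\phi_i$ are linear combinations of the coordinates of $\Phi$. The contribution of the noiseless part to $(F_i,S_i)_i$ is therefore a fixed linear function of the vectors $T$ of the $M$ cells. By (2.9), this function sends $(Nz_j)_j$ to
$$\Big(0,\;n\int\phi_i\eta\Big)_i. \tag{2.10}$$
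In the model for $P^1$ the two parts are independent. We may therefore replace its noiseless contribution by that of the model for $P^0$ plus the constant (2.10). In case (a) this changes nothing. In case (b), by Lemma 3, the cost is at most $CMa^D\le C\beta^{\alpha D-q}\to0$.

*Step 3: the noisy part.* After this replacement, $\xi'$, the noiseless points and the design points $X_l$ of the noisy part have the same joint law in both models. Condition on them. The counts $F_i$ then agree. Consider the at most $m^qM$ indices for which $\phi_i$ does not vanish on $\Omega$. In both models $(S_i)$ is normal with covariance matrix
$$\mathcal G=\Big(\sum_l\phi_i(X_l)\phi_{i'}(X_l)\Big)_{i,i'},$$
and the means differ by
$$\Delta_i=\sum_l\big(\phi_i(2+e_0)\eta\big)(X_l)-n\int\phi_i\eta .$$
Given $\xi'$, this has variance $O(N\|\eta\|_\infty^2)$ and mean $\frac n2\int\phi_ie_0\eta=O(Nb\|\eta\|_\infty)$. Since $(Nb)^2\le N$, we get $E|\Delta|^2\le CMN\|\eta\|_\infty^2$.

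The contribution of one cell to $\mathcal G$ is an $m^q\times m^q$ block whose mean is $N$ times a fixed positive definite matrix. Every index occurs in some block. Bernstein's inequality for the entries shows that $\mathcal G\ge cN I$ outside an event of probability $CMe^{-cN}$. The two normal laws are within $|\mathcal G^{-1/2}\Delta|$ of each other. The remaining distance is therefore at most
$$CMe^{-cN}+C\sqrt M\,\|\eta\|_\infty.$$
This tends to zero in case (a). It does so in case (b) too, because there $M\le\beta^{-q}$ and $N\ge\beta^{-\alpha}$. ∎

**3. The error caused by binning.** The next theorem compares the binned and the unbinned estimator on the same sample.

**Theorem 1.** *Let $|r|<s$. There is $\rho_0\in(0,1]$ such that, if $\rho\le\rho_0$, then uniformly over $\mathcal P$*
$$h^{|r|}\big(\tilde g^{(r)}(x)-g^{(r)}(x)\big)=O_P(h^s+\varepsilon_n), \tag{3.1}$$
$$h^{|r|}\big(\hat g^{(r)}(x)-\tilde g^{(r)}(x)\big)=O_P\big(\rho\,(h^s+\varepsilon_n)+\beta^{m+\alpha}h^{1-m}\big). \tag{3.2}$$

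The bound (3.1) is classical, but its proof supplies formulas that we need.

*Proof.* We treat one component of $Y$. Let $p$ be the Taylor polynomial of $g$ at $x$ of degree $\lceil s\rceil-1$. With $t=(u-x)/h$, write $\tilde p=p+\tilde\theta^T\pi(t)$ and $\hat p=p+\hat\theta^T\pi(t)$. The systems (1.6) become $\tilde\Gamma\tilde\theta=\tilde R$ and $\hat\Gamma\hat\theta=\hat R$, where
$$\tilde\Gamma=P_n[W\pi(t)^T],\qquad \tilde R=P_n[W(Y-p)],$$
$$\hat\Gamma=P_n[Q(w\pi(t)^T)],\qquad \hat R=P_n[wY-Q(wp)].$$
The left sides of (3.1) and (3.2) equal $r!\,\tilde\theta_r$ and $r!\,(\hat\theta_r-\tilde\theta_r)$.

Proof of (3.1). Means and variances give
$$\tilde\Gamma=f(x)\Gamma+o_P(1),\qquad \tilde R=O_P(h^s+\varepsilon_n). \tag{3.3}$$
The matrix $\Gamma$ is positive definite and $f(x)\ge1/L$, so (3.1) follows.

Proof of (3.2). By (2.3),
$$\|\hat\Gamma-\tilde\Gamma\|\le C\rho h^{-q}P_n\{|X-x|\le Ch\}\le C'\rho$$
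with probability tending to one. For small $\rho_0$, the inverse of $\hat\Gamma$ is thus bounded with probability tending to one. Further,
$$\hat R-\tilde R=P_n[(w-W)(Y-p)]+P_n[wp-Q(wp)].$$
By (2.3), the first term has mean $O(\rho h^s)$ and standard deviation $O(\rho\varepsilon_n)$. By (2.4), the second has standard deviation $O(\beta\varepsilon_n)=O(\rho\varepsilon_n)$. By (2.2) with $\varphi=f$ and (2.4), its mean is
$$O(\beta^\alpha\cdot\beta\rho^{m-1})=O(\beta^{m+\alpha}h^{1-m}).$$
Insert these bounds in
$$\hat\theta-\tilde\theta=\hat\Gamma^{-1}\big[(\hat R-\tilde R)-(\hat\Gamma-\tilde\Gamma)\tilde\theta\big].\qquad∎$$

**4. Asymptotic normality and the admissible bin widths.** We first obtain the limit laws of Schlee's Theorem 7 and of the regression case of his Theorem 8, centred at the true curves. We then show that the conditions on $\beta$ cannot be relaxed if the unbinned estimator is to be matched.

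**Theorem 2.** *Fix a law in $\mathcal P$ and distinct points $x_1,\dots,x_k\in U$. Suppose that $\Sigma(u)=\operatorname{Cov}(Y\mid X=u)$ is continuous at these points and that*
$$\lim_{t\to\infty}\ \sup_{u\in U}E\big(|Y|^21\{|Y|>t\}\mid X=u\big)=0. \tag{4.1}$$
*Assume* (I).

(i) *Let $f,\gamma\in C^\sigma(U)$, with $\sigma$ as in (1.4), and let $nh^{q+2\sigma}\to0$. Then the vectors*
$$\sqrt{nh^{q+2|r|}}\begin{pmatrix}\hat\gamma^{(r)}(x_j)-\gamma^{(r)}(x_j)\\ \hat f^{(r)}(x_j)-f^{(r)}(x_j)\end{pmatrix},\qquad j\le k,$$
*converge jointly to independent centred normal vectors with covariance matrices*
$$f(x_j)\int\Psi^2\cdot\begin{pmatrix}\Sigma+gg^T&g\\ g^T&1\end{pmatrix}(x_j).$$

(ii) *Let $|r|<s$, let $nh^{q+2s}\to0$, and assume* (II). *Then the vectors*
$$\sqrt{nh^{q+2|r|}}\,\big(\hat g^{(r)}(x_j)-g^{(r)}(x_j)\big),\qquad j\le k,$$
*converge jointly to independent centred normal vectors with covariance matrices $\Sigma(x_j)f(x_j)^{-1}\int K_r^2$.*

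*Proof.* (i) Put $\bar Y=(Y^T,1)^T$ and let $x$ be one of the points. By (2.2) and (2.3), $P_n[\bar Y(Q\Psi_x-\Psi_x)]$ has mean $O(\rho\beta^\sigma)$ and standard deviation $O(\rho\varepsilon_n)$. By (1.4), the mean of $P_n[\bar Y\Psi_x]$ is $h^{|r|}(\gamma^{(r)},f^{(r)})(x)+O(h^\sigma)$. All these errors are $o(\varepsilon_n)$.

It remains to treat the centred sums $\varepsilon_n^{-1}(P_n-E)[\bar Y\Psi_{x_j}]$. Before centring, each summand is bounded by $C\varepsilon_n|\bar Y|\,1\{|X-x_j|\le Ch\}$. So (4.1) implies Lindeberg's condition. Centring changes the covariances by $O(h^q)$. The windows of different points are eventually disjoint, and continuity gives the stated diagonal blocks. The Lindeberg theorem and the Cramér–Wold device complete the proof.

(ii) By (I), (II) and (3.2), we may replace $\hat g^{(r)}$ by $\tilde g^{(r)}$. By (3.3) and $h^s=o(\varepsilon_n)$,
$$h^{|r|}\big(\tilde g^{(r)}(x)-g^{(r)}(x)\big)=f(x)^{-1}P_n\big[(K_r)_x\,(Y-g(X))\big]+o_P(\varepsilon_n).$$
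The argument of (i) applies to this sum. ∎

For symmetric $K$ and $\ell=1$ we have $K_0=K$, so the covariance in (ii) is then Schlee's.

We say that the binned data *reproduce* $\tilde g^{(r)}(x)$ if some statistic $\check g_n$ of $\mathcal D_n$ satisfies
$$\sup_{P\in\mathcal P}P\Big(\sqrt{nh^{q+2|r|}}\,\big|\check g_n-\tilde g^{(r)}(x)\big|>\delta\Big)\to0\qquad\text{for every }\delta>0. \tag{4.2}$$
The statistic may be nonlinear or randomized, and may use $\alpha$, $s$ and $L$.

**Theorem 3.** *Let $|r|<s$ and $nh^{q+2s}=O(1)$. Conditions* (I) *and* (II) *imply (4.2) with $\check g_n=\hat g^{(r)}(x)$. If*
$$m=1,\qquad\text{or}\qquad q\le2m+\alpha,\qquad\text{or}\qquad n\beta^{q+\alpha}\to\infty, \tag{4.3}$$
*then the binned data reproduce $\tilde g^{(r)}(x)$ if and only if* (I) *and* (II) *hold.*

*Proof.* Sufficiency follows from (3.2). For necessity we may take $Y$ real, setting its other components equal to zero. Suppose that (I) or (II) fails. Along a subsequence we construct $\eta$ that satisfies the assumptions of Lemma 4 and
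$$\|\eta\|_\infty\le C\varepsilon_n,\qquad n\int\eta^2\le C,\qquad \Big|\int(K_r)_x\,\eta\Big|\ge c\varepsilon_n. \tag{4.4}$$
The function $K_r$ is nonzero and has compact support. Hence none of $\partial_1^jK_r$, $j\le m$, vanishes identically.

*Case 1: (I) fails.* Then $\beta\ge ch$ along a subsequence. Choose a cube $Z$ on which $\partial_1^mK_r$ has one sign and is bounded away from zero. The set $x+hZ$ contains a cube of side $c'h$ lying within one cell. Let $\varphi\ge0$ be a fixed nonzero smooth bump, moved and scaled into this cube, and put
$$\eta=\varepsilon_nh^m\partial_1^m\varphi.$$
Integration by parts gives the last bound in (4.4) and shows that $\eta$ is orthogonal to $V$. The first two bounds follow by scaling. Since $n\beta^q\ge cnh^q\to\infty$, assumption (a) of Lemma 4 holds.

*Case 2: (I) holds and (II) fails.* Then $\beta^{m+\alpha}\ge c\varepsilon_nh^{m-1}$ along a subsequence. Choose a smooth $A_0$ with compact support and $\int K_r\,\partial_1^{m-1}A_0\ne0$. Put
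$$A(u)=c'\varepsilon_nh^{m-1}A_0((u-x)/h),\qquad\eta=\partial_1^{m-1}A.$$
Then (4.4) holds, and $\|A\|_\infty\le c_1\beta^{m+\alpha}$ for small $c'$. The failure of (II) also gives
$$n\beta^{q+\alpha}\ge c\,\rho^{\,q-2m-\alpha}h^{-2-\alpha}.$$
So for $m\ge2$, (4.3) ensures $n\beta^{q+\alpha}\to\infty$. In that case
$$M\|\eta\|_\infty^2\le C\rho^{-q}\varepsilon_n^2=C/(n\beta^q)\to0,$$
and assumption (b) holds.

*Conclusion.* Take the laws of Lemma 4 and suppose that (4.2) holds. It applies to $P^1$ and $\bar P^0$, whose realizations lie in $\mathcal P$. For any event $\mathcal A$ of the sample, the Cauchy–Schwarz inequality, Lemma 4(ii) and (4.4) give
$$(P^0)^n(\mathcal A)\le(1+C/n)^{n/2}\,\big[(\bar P^0)^n(\mathcal A)\big]^{1/2}.$$
Thus the probability in (4.2) tends to zero under $P^0$ as well.

Since $\ell\ge1$, the local polynomial fit reproduces $g_*$. Use $g_*$ in place of $p$ in the proof of Theorem 1. Under both $P^0$ and $P^1$ we have $\tilde\Gamma=\Gamma+o_P(1)$ and $\tilde R=O_P(\varepsilon_n)$. Therefore
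$$h^{|r|}\varepsilon_n^{-1}\big(\check g_n-g_*^{(r)}(x)\big)=Z_n+o_P(1),\qquad Z_n=\varepsilon_n^{-1}P_n\big[(K_r)_x\,(Y-g_*(X))\big].$$
Under both random laws $Z_n$ is bounded in $L^2$. Pass to a subsequence along which it converges in distribution under both. The left side is a statistic of $\mathcal D_n$, so the two limits agree by Lemma 4(iii). By uniform integrability, the two means of $Z_n$ have the same limit. But the mean is zero under $P^1$, whereas under $P^0$ it is
$$\varepsilon_n^{-1}\int(K_r)_x\,\eta+o(1).$$
This contradicts (4.4). ∎

**5. The optimal rate for a given bin width.** We now regard $\beta$ as given and choose $h$. Put
$$\kappa=\min\Big(1,\frac{m+\alpha}{m+s-1}\Big),\qquad H=\max\big(n^{-1/(2s+q)},\ \beta^\kappa\big).$$

**Theorem 4.** *Let $|r|<s$. With $h=H/\rho_0$,*
$$\hat g^{(r)}(x)-g^{(r)}(x)=O_P(H^{s-|r|})\quad\text{uniformly over }\mathcal P. \tag{5.1}$$
*If $m=1$ or $q\le2m+\alpha$, there is $c>0$ such that*
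$$\liminf_{n\to\infty}\ \inf_{\check g_n}\ \sup_{P\in\mathcal P}P\big(|\check g_n-g^{(r)}(x)|\ge cH^{s-|r|}\big)>0, \tag{5.2}$$
*where the infimum is over all statistics of $\mathcal D_n$.*

*Proof.* Proof of (5.1). We have $\rho\le\rho_0$, $\varepsilon_n\le h^s$ and $\beta^{m+\alpha}\le h^{m+s-1}$. Apply Theorem 1.

Proof of (5.2). By passing to subsequences it suffices to treat three cases. In each we find $\eta$ with
$$\|\eta\|_{C^s}\le1,\qquad |\eta^{(r)}(x)|\ge2cH^{s-|r|},$$
such that the regressions $g_*$ and $g_*+\eta$ cannot be tested against each other consistently within $\mathcal P$. This implies (5.2). Fix a smooth $\eta_0$ with compact support and $\eta_0^{(r)}(0)\ne0$, and let $c'$ be small.

*Case 1: $H=n^{-1/(2s+q)}$.* This is the classical bound of Stone (1980). Take a uniform design, $Y\in\{0,1\}$ and $\eta=c'H^s\eta_0((u-x)/H)$. The $\chi^2$ distance for one observation is $O(1/n)$, so even the full sample admits no consistent test.

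*Case 2: $H=\beta$ and $\kappa=1$.* Start from $\eta_1=c'\beta^s\eta_0((u-x)/\beta)$, whose support meets $O(1)$ cells. Put
$$y_j=\int_{[0,1]^q}\eta_1(\beta(j+t))\Phi(t)\,dt=O(c'\beta^s).$$
Fix two systems $\psi$ as in Section 2 with disjoint supports. For at least one of them, $[y]$ vanishes near $x$. With this system, $\eta=\eta_1-[y]$ has the required norm and derivative. It is orthogonal to the coordinates of $\Phi$ on every cell, and hence to $V$. Since $n\beta^q\ge\beta^{-2s}\to\infty$, Lemma 4(a) applies.

*Case 3: $H=\beta^\kappa$ and $\kappa<1$.* Now $H^{m+s-1}=\beta^{m+\alpha}$. Choose a smooth $A_0$ with compact support and $\partial^r\partial_1^{m-1}A_0(0)\ne0$. Put
$$A=c'\beta^{m+\alpha}A_0((u-x)/H),\qquad \eta=\partial_1^{m-1}A.$$
This $\eta$ has the required norm and derivative. If $m\ge2$, then $q\le2m+\alpha$ gives
$$n\beta^{q+\alpha}\ge H^{-2s-q}\beta^{q+\alpha}=(\beta/H)^{q-2m-\alpha}H^{-2-\alpha}\to\infty.$$
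The same relation shows that $M\|\eta\|_\infty^2\le CH^{2s+q}\beta^{-q}\to0$. Lemma 4(b) applies. ∎

**6. Consequences and limits of the results.**

6.1. *The number of bins.* Let $h\asymp n^{-1/(2s+q)}$, and let $m=1$ or $q\le2m+\alpha$. Conditions (I) and (II) together say that $\beta=o(h^{1/\kappa})$. By Theorem 4, the rate of the full sample is attainable exactly when $\beta=O(h^{1/\kappa})$. The necessary and sufficient number of cells in $U$ is thus of order $n^{q/(\kappa(2s+q))}$. Some critical widths $h^{1/\kappa}$ are:

| Smoothness | Simple binning | Linear binning |
|---|---|---|
| $s=2$, $\alpha\ge1$ | $h$ | $h$ |
| $s=2$, $\alpha<1$ | $h^{2/(1+\alpha)}$ | $h^{3/(2+\alpha)}$ |
| $s=4$, $\alpha=1$ | $h^2$ | $h^{5/3}$ |

The first row includes twice differentiable $f$ and $g$, for which Schlee's bias formulas call for $\beta=o(h^3)$. In general, bins of the order of the bandwidth preserve the rate if and only if $\alpha\ge s-1$.

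6.2. *Very sparse bins.* Restriction (4.3) cannot simply be deleted. Let $m\ge2$, $\beta\le h$ and $n^2h^q\beta^q\to0$. The expected number of pairs of observations within $Ch$ of $x$ and within $3m\beta$ of each other tends to zero. An isolated observation can be read off from the neighbouring $F_i$ and $S_i$, because $V$ contains the constants and the coordinate functions. Hence $\mathcal D_n$ determines $\tilde g^{(r)}(x)$ with probability tending to one.

This happens, for example, when $m=s=2$, $\alpha=1/2$, $h=n^{-1/(q+4)}$, $\beta=h^{6/5}$ and $q>40$, although (II) fails. When (4.3) does not hold, (I) and (II) remain sufficient, but we have not determined the exact condition.

## REFERENCES

1. A. D. Barbour, P. Hall. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, **95**, 1984, 473–480.
2. L. I. Boneva, D. Kendall, I. Stefanov. Spline transformations: three new diagnostic aids for the statistical data-analyst. *J. Roy. Statist. Soc., Ser. B*, **33**, 1971, 1–70.
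3. A. Cohen, I. Daubechies, J.-C. Feauveau. Biorthogonal bases of compactly supported wavelets. *Comm. Pure Appl. Math.*, **45**, 1992, 485–560.
4. J. Fan. Design-adaptive nonparametric regression. *J. Amer. Statist. Assoc.*, **87**, 1992, 998–1004.
5. J. Fan, J. S. Marron. Fast implementations of nonparametric curve estimators. *J. Comput. Graph. Statist.*, **3**, 1994, 35–56.
6. P. Hall, B. U. Park, B. A. Turlach. A note on design transformation and binning in nonparametric curve estimation. *Biometrika*, **85**, 1998, 469–476.
7. P. Hall, M. P. Wand. On the accuracy of binned kernel density estimators. *J. Multivariate Anal.*, **56**, 1996, 165–184.
8. L. Holmström. The accuracy and the computational complexity of a multivariate binned kernel density estimator. *J. Multivariate Anal.*, **72**, 2000, 264–309.
9. M. C. Jones. A variation on local linear regression. *Statist. Sinica*, **7**, 1997, 1171–1180.
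10. O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, **113**, 1999, 221–253.
11. C. Liu. Lost in the bins: treatment effects with discretized covariates. arXiv:2611.14789, 2026.
12. M. C. Minnotte. Achieving higher-order convergence rates for density estimation with binned data. *J. Amer. Statist. Assoc.*, **93**, 1998, 663–672.
13. X. Ou, R. Nabi. Coarsening bias from variable discretization in causal functionals. arXiv:2602.22083, 2026.
14. M. Pawlak, U. Stadtmüller. Kernel density estimation with generalized binning. *Scand. J. Statist.*, **26**, 1999, 539–561.
15. W. Schlee. Nonparametric estimation of curves. *Serdica*, **5**, 1979, 186–203.
16. D. W. Scott, S. J. Sheather. Kernel density estimation with binned data. *Comm. Statist. Theory Methods*, **14**, 1985, 1353–1359.
17. C. J. Stone. Optimal rates of convergence for nonparametric estimators. *Ann. Statist.*, **8**, 1980, 1348–1360.
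18. E. M. Stein, S. Wainger. Oscillatory integrals related to Carleson's theorem. *Math. Res. Lett.*, **8**, 2001, 789–800.
19. L. Wang, L. D. Brown, T. T. Cai, M. Levine. Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.*, **36**, 2008, 646–664.
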